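# How Much Edge Asymmetry Can Matrix-Weighted Diffusion Tolerate? Sharp Limits for and beyond Asymmetry Rayleigh Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the stability conditions that Kastendiek, Niehues and Hellmann derived from the Asymmetry Rayleigh Ratio can be improved for first-order diffusion. We take matrix weights whose undirected parts are multiples of the identity, and study the smallest relative asymmetry $\alpha^\star$ that destroys stability for some weights of some dimension. The known estimate certifies asymmetries of order $\sqrt{\lambda_2}$, where $\lambda_k$ denotes the degree-normalized Laplacian eigenvalues. On every unweighted graph with small $\lambda_2$, the Rayleigh ratio itself cannot guarantee more than a constant multiple of this. On regular edge-transitive graphs, the true threshold is exactly $\sqrt{\lambda_2/(2-\lambda_2)}$. In general it can be much larger: for every $k\ge2$ it is at least of order $\sqrt{\lambda_k}/[k\ln(\mathrm e+\lambda_k/(k^2\lambda_2))]$, and examples show that this order is optimal. Finally, every unweighted graph of bounded degree has $\alpha^\star=O(1/\ln(1/\lambda_2))$, and this order is attained. A bounded-degree family therefore tolerates a size-independent asymmetry if and only if it is a family of expanders.

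---

***Introduction—*** For diffusion with positive scalar weights, directedness does not threaten stability. Diagonal dominance applies on every topology, and the asymmetry of the rates confines the spectrum to an ellipse that does not depend on the connectivity [1]. Matrix-weighted edges behave differently, and their symmetry cannot simply be dropped [2]. Sufficient conditions for directed matrix weights typically impose additional structure, such as balance or dominance of the matrix-valued degrees [3, 4].

Kastendiek, Niehues and Hellmann [5] obtained a quantitative condition without such structure, using matrix phases [6]. They split the coupling into an undirected and a superdirected part and compare the two through the Asymmetry Rayleigh Ratio. Their estimate $\rho_2$ guarantees stability when the relative asymmetry is below a multiple of the square root of the normalized algebraic connectivity. They found their estimates conservative in examples and suggested that Cheeger-type bounds [7] could sharpen them.

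In this paper, we separate the conservatism of the estimate from that of the method. For edges of uniform magnitude, the estimate is essentially optimal on every graph. The method gives the exact threshold on regular edge-transitive graphs. On modular graphs, however, it can stop at asymmetry $N^{-1/2}$ when the true threshold is of order $1/\ln N$. We close this gap with a stability condition based on higher Laplacian eigenvalues. We then construct unstable weights on every bounded-degree graph, which limits what any method can achieve.

Vanishing algebraic connectivity is known to destabilize consensus of order three and higher [8]. Here the nodes are of first order and the instability comes from the edges alone. Our stability proof combines the step-function idea behind the improved Cheeger inequality of Kwok, Lau, Lee, Oveis Gharan and Trevisan [9] with the truncation method for elliptic equations with $L^1$ data [10]. Bounds on electrical flows outside $\ell^2$ have been used before in routing [11].

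***The asymmetry threshold—*** We consider a connected simple graph with $N\ge3$ nodes and states $\mathbf x_n\in\mathbb R^d$. Each edge $e=(n,m)$ has a fixed orientation, a strength $\beta_e>0$, and a real $d\times d$ matrix $\mathbf A_e$. The dynamics $\dot{\mathbf x}=-\mathbf L\mathbf x$ is

$$
\dot{\mathbf x}_n=-\sum_m\mathbf M_{nm}(\mathbf x_n-\mathbf x_m),\qquad 
\mathbf M_{nm}=\beta_e(\mathbf I+\mathbf A_e),\quad \mathbf M_{mn}=\beta_e(\mathbf I-\mathbf A_e). \tag{1}
$$

The *asymmetry* is $\alpha:=\max_e\overline\sigma(\mathbf A_e)$, where $\overline\sigma$ is the largest singular value. The system is *stable* if all differences $\mathbf x_n-\mathbf x_m$ decay for every initial state. The *asymmetry threshold* $\alpha^\star$ is the infimum of $\alpha$ over all $d$ and all $\mathbf A_e$ for which (1) is not stable.

We choose the unit of time so that $\max_n\sum_{e\ni n}\beta_e=1$. A graph is *unweighted* if all $\beta_e$ are equal. Let $\mathcal L$ be the scalar Laplacian with weights $\beta_e$, acting componentwise on vectors, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N\le2$. Write $\nabla_e\mathbf x:=\mathbf x_n-\mathbf x_m$ and $\mathcal E(\mathbf x):=\sum_e\beta_e|\nabla_e\mathbf x|^2$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

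The split $\mathbf L=\mathbf U+\mathbf S$ of [5] corresponds to the two sums in

$$
\mathbf v^\dagger\mathbf L\mathbf x=\sum_e\beta_e(\nabla_e\mathbf v)^\dagger\nabla_e\mathbf x+\sum_e\beta_e(\mathbf v_n+\mathbf v_m)^\dagger\mathbf A_e\nabla_e\mathbf x. \tag{2}
$$

For $\mathbf v\ne0$ with $\sum_n\mathbf v_n=0$, the Asymmetry Rayleigh Ratio is $R=\mathbf v^\dagger\mathbf S\mathbf v/\mathbf v^\dagger\mathbf U\mathbf v$. The Asymmetry Rayleigh Coefficient (ARC) is $\rho=\max|R|$, and its real version is $\xi=\min\Re R$. Either of $\rho<1$ and $\xi>-1$ implies stability.

For such $\mathbf v$, we have $\sum_e\beta_e|\mathbf v_n+\mathbf v_m|^2\le2|\mathbf v|^2-\mathcal E(\mathbf v)\le(2/\lambda_2-1)\mathcal E(\mathbf v)$. The Cauchy–Schwarz argument of [5] thus gives

$$
\rho\le\alpha\sqrt{\frac{2-\lambda_2}{\lambda_2}},\qquad\text{and hence}\qquad\alpha^\star\ge\sqrt{\frac{\lambda_2}{2-\lambda_2}}. \tag{3}
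$$

On unweighted graphs, the estimate stated in [5] is $\rho_2=\alpha(2/\hat\lambda_2)^{1/2}$. Here $\hat\lambda_2$ is the gap of the normalized Laplacian, which equals $\lambda_2$ on regular graphs.

***The limit of the Rayleigh ratio—A lower bound on every graph—*** One might expect $\rho_2$ to be accurate on lattices and wasteful on graphs with sharp bottlenecks. In the worst case over the signs of the asymmetry, there is no such distinction.

**Result 1.** *On every unweighted graph and for every $\alpha>0$, there are scalar asymmetries $A_e=\pm\alpha$ with*

$$
\rho\ \ge\ -\xi\ \ge\ \frac{\rho_2}{\sqrt8}-\alpha. \tag{4}
$$

The test vector is a Fiedler vector roughened by multiplicative noise (Appendix A). For edges of uniform magnitude and small $\hat\lambda_2$, no estimate built from the topology and the magnitudes can improve on $\rho_2$ by more than a factor of about $2.83$. This includes Cheeger-type estimates.

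***Unstable modes from embeddings—*** Failure of the Rayleigh test need not mean instability. To produce actual instabilities, we prescribe a left eigenvector and solve for the weights. Suppose that $\sigma\ge0$ and that $\mathbf v_n,\mathbf g_n\in\mathbb R^d$ satisfy

$$
\mathbf v\ne0,\qquad\sum_n\mathbf v_n=0,\qquad(\sigma+\mathcal L)\mathbf v=\mathcal L\mathbf g,\qquad|\nabla_e\mathbf g|\le\alpha|\mathbf v_n+\mathbf v_m|\ \ \text{for all }e. \tag{5}
$$

Any two vectors of equal length are related by a reflection or the identity. We can therefore choose symmetric $\mathbf A_e$ with $\overline\sigma(\mathbf A_e)\le\alpha$ and $\mathbf A_e(\mathbf v_n+\mathbf v_m)=-\nabla_e\mathbf g$. By (2),

$$
\mathbf v^\top\mathbf L\mathbf x=(\mathcal L\mathbf v-\mathcal L\mathbf g)^\top\mathbf x=-\sigma\,\mathbf v^\top\mathbf x .
$$

The quantity $\mathbf v^\top\mathbf x$ depends only on differences of states and evolves as $\mathrm e^{\sigma t}$. Thus (5) implies $\alpha^\star\le\alpha$. For $\alpha<1$, all the weights $\mathbf M_{nm}$ obtained this way are symmetric and positive definite.

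The choice $\sigma=0$, $\mathbf g=\mathbf v$ shows that

$$
\alpha^\star\le\max_e\frac{|\mathbf v_n-\mathbf v_m|}{|\mathbf v_n+\mathbf v_m|}\qquad\text{whenever }\sum_n\mathbf v_n=0 \tag{6}
$$

and no denominator vanishes. Any larger asymmetry permits exponential growth, by taking $\mathbf g=\mathbf v+\sigma\mathcal L^+\mathbf v$ with small $\sigma>0$, where $\mathcal L^+$ is the pseudoinverse.

***New threshold results—*** We now compare (3) with the true threshold. We first treat edge-transitive networks, then modular networks, and finally arbitrary networks of bounded degree.

***Edge-transitive networks—*** When all edges are equivalent, the Rayleigh ratio loses nothing.

**Result 2.** *On every unweighted, regular, edge-transitive graph,*

$$
\alpha^\star=\sqrt{\frac{\lambda_2}{2-\lambda_2}}. \tag{7}
$$

*The threshold is attained by symmetric weights whose dimension is the multiplicity of $\lambda_2$.*

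To see this, let $\mathbf v_n$ collect the values at $n$ of an orthonormal basis of the $\lambda_2$-eigenspace. This is the standard eigenspace representation of the graph [12]. Automorphisms act on it by orthogonal maps, so $|\mathbf v_n-\mathbf v_m|^2$ and $|\mathbf v_n+\mathbf v_m|^2$ do not depend on the edge. Their $\beta$-weighted sums are $\lambda_2|\mathbf v|^2$ and $(2-\lambda_2)|\mathbf v|^2$, with $\lambda_2\le N/(N-1)<2$. The bounds (3) and (6) then coincide.

For example, the ring has $\alpha^\star=\tan(\pi/N)$, attained by $2\times2$ weights. The hypercube with $2^n$ nodes has $\alpha^\star=(n-1)^{-1/2}$. Scalar weights on the same graphs are stable for all $\alpha<1$.

***Modular networks—Stability from higher eigenvalues—*** A network made of a few well-connected modules has a few small eigenvalues followed by a large one. The small eigenvalues cost only a logarithm.

**Result 3.** *On every weighted graph and for every $2\le k\le N$,*

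$$
\alpha^\star\ \ge\ c\,\frac{\sqrt{\lambda_k}}{k\,\Lambda_k},\qquad\Lambda_k:=\ln\!\Big(\mathrm e+\frac{\lambda_k}{k^2\lambda_2}\Big). \tag{8}
$$

For $k=2$, this recovers the order of (3). By Result 1, it cannot follow from the Rayleigh ratio for larger $k$. We instead bound the gain from nodal inputs to edge differences in $\ell^p$, with $p=1+1/(2\Lambda_k)$, uniformly over the closed right half-plane. The calculations are given in Appendix B.

The proof treats each complex frequency separately. It therefore also excludes nonsynchronous modes with $\Re s\ge0$ for adaptive edges, where the $\mathbf A_e(s)$ are stable transfers with gain below the bound in (8).

***Rings of expanders—*** None of the three factors in (8) can be improved.

**Result 4.** *For all integers $k\ge3$, $\ell\ge1$ and $r\ge4$, there is an unweighted graph of maximum degree four with*

$$
\lambda_k\asymp\ell^{-2},\qquad\Lambda_k\asymp r,\qquad\alpha^\star\asymp\frac1{k\ell r}. \tag{9}
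$$

*An instability at this order of asymmetry occurs with symmetric $2\times2$ weights.*

The graph is a ring of $k-1$ subdivided expanders (Appendix C). For $k=3$ and $\ell=1$, it consists of two expanders joined by two edges, and $cN^{-2}\le\lambda_2\le CN^{-1}$. By (4), the Rayleigh test can fail at $\alpha=O(N^{-1/2})$. The true threshold is $\alpha^\star\asymp1/\ln N\asymp1/\ln(1/\lambda_2)$.

***Bounded degree—A ceiling on every graph—*** At bounded degree, this example has the largest possible threshold for its algebraic connectivity, up to a constant.

**Result 5.** *On every unweighted graph with maximum degree $D$ and $\lambda_2<1$,*

$$
\alpha^\star\le C\,\frac{\ln D}{\ln(1/\lambda_2)}. \tag{10}
$$

The difficulty is that a small $\lambda_2$ may come from a tiny part of the graph, or from many bottlenecks at once. In Appendix D, we solve (5) with growth rate $\sigma=\lambda_2$ by a fixed-point argument. The dimension of the resulting weights can be taken to be $O(\ln N)$.

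At fixed $D$, the bounds (3) and (10) confine $\alpha^\star$ between the orders $\sqrt{\lambda_2}$ and $1/\ln(1/\lambda_2)$. Rings attain the first, and pairs of expanders attain the second. In particular, along a family of unweighted bounded-degree graphs, $\alpha^\star$ stays bounded away from zero if and only if $\lambda_2$ does.

***Discussion—*** The dependence on algebraic connectivity in [5] is an artifact for scalar diffusion, but it reflects a real instability of matrix-weighted edges. On regular edge-transitive graphs, the Rayleigh ratio locates this instability exactly.

Cheeger-type ideas do improve the stability condition, as anticipated in [5]. For edges of uniform magnitude, however, a substantial improvement cannot come from a better estimate of the ARC, and we obtained it by changing the norm. Result 1 leaves room for ARC estimates that use the signs of the asymmetries or unequal magnitudes.

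We have assumed identical first-order nodes and isotropic undirected weights, and have not optimized the constants in (8)–(10). We do not know whether (10) holds on every graph with weights of a fixed dimension.

## Appendix A: Lower estimate for the ARC

The ratio $R$ is invariant under a common rescaling of the weights, so in this appendix we set $\beta_e=1$. Let $d_n^0$ be the degree of node $n$. Take $f$ minimizing $\mathcal E(f)/\sum_nd_n^0f_n^2$ subject to $\sum_nd_n^0f_n=0$. The minimum is $\hat\lambda_2$. Adding a constant to $f$ does not decrease the denominator, so after shifting and scaling,

$$
\sum_nf_n=0,\qquad\sum_nd_n^0f_n^2=1,\qquad\eta^2:=\mathcal E(f)\le\hat\lambda_2 .
$$

Let $z_n:=f_n(1+\eta\varepsilon_n)$ with independent uniform signs $\varepsilon_n$. Then $\mathbb E\,\mathcal E(z)=2\eta^2$. The difference $z_n^2-z_m^2$ is a constant plus the symmetric variable $2\eta(f_n^2\varepsilon_n-f_m^2\varepsilon_m)$. Hence

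$$
\mathbb E|z_n^2-z_m^2|\ge2\eta\max(f_n^2,f_m^2)\ge\eta(f_n^2+f_m^2),
$$

and summing gives $\mathbb E\sum_e|z_n^2-z_m^2|\ge\eta$.

Now subtract the mean $\bar z$ and set $v_n:=z_n-\bar z$, so that $v_n^2-v_m^2=z_n^2-z_m^2-2\bar z\,\nabla_ez$. We have $\mathbb E\bar z^2\le\eta^2/N^2$. There are at most $N^2/2$ edges, so $\mathbb E(\sum_e|\nabla_ez|)^2\le N^2\eta^2$. By Cauchy–Schwarz,

$$
\mathbb E\sum_e|v_n^2-v_m^2|\ge\eta-2\eta^2=\Big(\frac1{2\eta}-1\Big)\mathbb E\,\mathcal E(v).
$$

Some realization $v\ne0$ satisfies this inequality without the expectations. Choose $A_e=\pm\alpha$ so that $A_e(v_n^2-v_m^2)\le0$ on every edge. Then (2) gives $-R\ge\alpha/(2\eta)-\alpha\ge\rho_2/\sqrt8-\alpha$, which proves (4).

## Appendix B: Estimates from higher eigenvalues

Norms of node functions use the counting measure. Norms of edge functions use the measure $\beta$, which gives edge $e$ the mass $\beta_e$. Set $K:=k/\sqrt{\lambda_k}$.

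*Level fluxes:* For a real node function $f$, define $\Phi_f(t):=\sum_{n:f_n>t}(\mathcal Lf)_n$. This is the sum of $\beta_e|\nabla_ef|$ over the edges with exactly one endpoint in $\{f>t\}$. We claim that, for $F,\tau>0$,

$$
\sup_t\Phi_f(t)\le F\quad\Longrightarrow\quad\beta\{e:|\nabla_ef|>\tau\}\le\frac{8KF}{\tau}. \tag{11}
$$

Let $I_e$ be the interval between $f_n$ and $f_m$. For any finite union of intervals $I$,

$$
\sum_e\beta_e|\nabla_ef|\,|I\cap I_e|=\int_I\Phi_f\le F|I|. \tag{12}
$$

Fix $\delta>0$ and put $M:=4F/(\lambda_k\delta)$. Start from $t_0=-\infty$. As long as it exists, let $t_j$ be the least $t$ such that more than $M$ nodes have values in $(t_{j-1}+2\delta,t]$. The functions

$$
f^{(j)}_n:=\big(\delta-\operatorname{dist}(f_n,(t_{j-1}+2\delta,t_j])\big)_+
$$

have disjoint supports and satisfy $\|f^{(j)}\|_2^2>M\delta^2$. Each is a 1-Lipschitz function of $f$ that varies only on intervals of total length at most $2\delta$. Thus $\mathcal E(f^{(j)})\le2F\delta$ by (12).

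An edge meets at most two of the supports. Every nonzero linear combination of the $f^{(j)}$ therefore has Rayleigh quotient strictly below $4F/(M\delta)=\lambda_k$. By the min–max principle, the construction stops after at most $k-1$ steps.

The complement of the intervals $[t_j,t_j+2\delta]$ consists of at most $k$ gaps. By construction, each gap contains the values of at most $M$ nodes. The edges with $|\nabla_ef|>\tau$ fall into three classes:

1. Edges with an endpoint value in a gap have total mass at most $kM$, because weighted degrees are at most one.
2. Edges with both values in the same interval have total mass at most $2k\delta F/\tau^2$, by (12).
3. Edges with values in different intervals cross one of the levels $t_j+2\delta$, and have total mass at most $kF/\tau$.

Choosing $\delta=\tau\sqrt{2/\lambda_k}$ and using $\lambda_k\le2$, the sum is at most $5\sqrt2\,KF/\tau$. This proves (11).

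*Truncation at complex frequencies:* Let $\Re s\ge0$ and $(s+\mathcal L)x=q$ with $x,q\in\mathbb C^N$. For $a>0$, put $T(z):=z/\max(a,|z|)$. Multiply the equation by $\overline{T(x_n)}$, sum over $n$, and take real parts. Since $\overline{T(z)}z\ge0$,

$$
\sum_e\beta_e\Re\big[\overline{\nabla_eT(x)}\,\nabla_ex\big]\le\|q\|_1. \tag{13}
$$

Every term is nonnegative, because $T$ is the gradient of a convex function. If one endpoint satisfies $|x_m|\le a/2$, then moreover

$$
\Re\big[\overline{\nabla_eT(x)}\,\nabla_ex\big]\ge|\nabla_ex|\min\big(|\nabla_ex|/a,\tfrac12\big).
$$

To check this, scale to $a=1$. If $|x_n|\le1$, the left side is $|\nabla_ex|^2$. Otherwise put $y=x_n/|x_n|$. The left side is then

$$
|y-x_m|^2+(|x_n|-1)\,\Re\big[\overline{(y-x_m)}\,y\big]\ge\tfrac12|y-x_m|+\tfrac12(|x_n|-1)\ge\tfrac12|\nabla_ex|.
$$

Now let $G:\mathbb C\to\mathbb C$ satisfy $|G|\le1$, have Lipschitz constant at most $C/a$, and be constant on $|z|\ge a/2$. Then $\beta_e|\nabla_eG(x)||\nabla_ex|$ is at most $C$ times the corresponding term of (13). Multiplying the equation by $G(x_n)$ and summing gives

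$$
\Big|s\sum_nG(x_n)x_n\Big|\le C\|q\|_1. \tag{14}
$$

*Fluxes through ellipses:* For $b\in\{0,1,i\}$, define $h_b(z):=2|z|+\Re(\bar bz)$. This function is convex and satisfies $|z|\le h_b(z)\le3|z|$. At a node with $x_n\ne0$, convexity gives

$$
(\mathcal Lh_b(x))_n\le\Re\Big[\overline{\big(2x_n/|x_n|+b\big)}\,(q_n-sx_n)\Big]\le3|q_n|-\Re(\bar bsx_n).
$$

For $t>0$ and $\Omega_t:=\{n:h_b(x_n)>t\}$, it follows that

$$
\Phi_{h_b(x)}(t)\le3\|q\|_1+\Big|s\sum_{n\in\Omega_t}x_n\Big| .
$$

Let $G_1(z)$ increase linearly in $|z|$ from $0$ at $|z|\le t/3$ to $1$ at $|z|\ge t$. Let $G_2(z)$ be $\bar z/|z|$ times a piecewise linear function of $|z|$ that takes values in $[0,1]$, equals $1$ on $[t/3,t]$, and vanishes outside $[t/6,2t]$. The indicator of $\Omega_t$ agrees with $G_1(x_n)$ unless $t/3\le|x_n|\le t$. Therefore

$$
\Big|s\sum_{n\in\Omega_t}x_n\Big|\le\Big|s\sum_nG_1(x_n)x_n\Big|+|s|\sum_nG_2(x_n)x_n\le C\|q\|_1,
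$$

by (14) with $a=4t$. The flux vanishes for $t<0$ and is right-continuous at $t=0$. Hence (11) applies to each $h_b(x)$ with $F=C\|q\|_1$. Since $\Re z=h_1(z)-h_0(z)$ and $\Im z=h_i(z)-h_0(z)$,

$$
\beta\{e:|\nabla_ex|>\tau\}\le\frac{CK\|q\|_1}{\tau}. \tag{15}
$$

*Interpolation:* Define $H(s):=\nabla(s+\mathcal L)^{-1}$ for $\Re s\ge0$, extended continuously by $H(0)=\nabla\mathcal L^+$. For $s\ne0$, (15) shows that $H(s)$ is of weak type $(1,1)$ with a constant $K_1=CK\ge K$. Its $\ell^2$ norm is $\max_{j\ge2}\sqrt{\lambda_j}/|s+\lambda_j|$, which is at most $K_2:=\lambda_2^{-1/2}$.

The Marcinkiewicz theorem [13] states that a linear operator with these two bounds satisfies, for $1<p<2$,

$$
\|H(s)\|_{p\to p}\le2\Big(\frac p{p-1}+\frac p{2-p}\Big)^{1/p}K_1\Big(\frac{K_2}{K_1}\Big)^{2-2/p}.
$$

Take $p=1+1/(2\Lambda_k)\le3/2$. The first bracket is at most $6\Lambda_k$. The last factor is at most $\mathrm e^{1/2}$, because $(K_2/K_1)^2\le\mathrm e^{\Lambda_k}$. Thus

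$$
\|H(s)\|_{p\to p}\le CK\Lambda_k, \tag{16}
$$

and continuity extends this to $s=0$.

The same bound holds for $\mathbb C^d$-valued functions in any dimension. To see this, apply (16) to the scalar function $\boldsymbol\gamma^\dagger\mathbf q_n$ for a standard complex Gaussian vector $\boldsymbol\gamma$, and average the $p$-th powers. The average of $|\boldsymbol\gamma^\dagger\mathbf z|^p$ is a fixed multiple of $|\mathbf z|^p$.

*Closing the loop:* If (1) is not stable, there are $s$ with $\Re s\ge0$ and a nonconstant $\mathbf x$ such that $(s+\mathbf L)\mathbf x$ is constant across the nodes. Write $\mathbf L\mathbf x=\mathcal L\mathbf x+\mathbf q$, where $\mathbf q_n=\sum_{e\ni n}\beta_e\mathbf A_e\nabla_e\mathbf x$. Since $H(s)$ annihilates constants, $\nabla\mathbf x=-H(s)\mathbf q$.

Weighted degrees are at most one, so Jensen's inequality gives $\|\mathbf q\|_p^p\le2\alpha^p\|\nabla\mathbf x\|_p^p$. As $\nabla\mathbf x\ne0$, (16) forces $1\le C\alpha K\Lambda_k$. This proves (8).

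## Appendix C: Calculations for rings of expanders

*Construction:* Take a 3-regular graph on $2^r$ nodes with spectral gap at least an absolute constant [14]. A ball of radius $t$ has fewer than $3\cdot2^t$ nodes, so there are two nodes $a,b$ at distance at least $r/2$. Replace every edge by a path of length $\ell$, and call the result a module. The distance from $a$ to $b$ is now $h\ge\ell r/2\ge2$.

Take $k-1$ copies of the module. Join $b$ in copy $j$ to $a$ in copy $j+1$ by an edge, cyclically. The maximum degree is four, and $N\le Ck\ell2^r$.

*Eigenvalues:* Let $f$ be a function on one module, and let $\bar f$ be its mean over the original nodes. Cauchy–Schwarz along the paths gives

$$
\sum_n(f_n-\bar f)^2\le C\ell\sum_{n\text{ original}}(f_n-\bar f)^2+C\ell^2\mathcal E(f).
$$

By expansion and Cauchy–Schwarz again, the sum on the right is at most $C\ell\,\mathcal E(f)$. The module therefore has gap at least $c\ell^{-2}$. Adding the connecting edges cannot lower any eigenvalue, so $\lambda_k\ge c\ell^{-2}$.

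Conversely, consider the functions $(\ell/2-\operatorname{dist}(\cdot,n))_+$ around $k$ original nodes other than the copies of $a$ and $b$. They have disjoint supports and Rayleigh quotients at most $C\ell^{-2}$. As in Appendix B, this gives $\lambda_k\le C\ell^{-2}$.

A unit vector with zero mean has two entries that differ by at least $N^{-1/2}$. Cauchy–Schwarz along a path between them gives $\lambda_2\ge1/(4N^2)$. Hence $\lambda_k/(k^2\lambda_2)\le C4^r$ and $\Lambda_k\le Cr$. For $k=3$, the function equal to $\pm1$ on the two modules also gives $\lambda_2,\hat\lambda_2\le C/N$.

*Instability:* To node $n$ of copy $j$, assign the unit vector $\mathbf v_n\in\mathbb R^2$ with angle

$$
\frac{2\pi}{k-1}\Big(j+\min\{1,\operatorname{dist}(a,n)/h\}\Big),
$$

where the distance is measured within the module. These vectors sum to zero by cyclic symmetry. Angles at adjacent nodes differ by at most $2\pi/((k-1)h)\le\pi/2$, modulo $2\pi$. Combining (8) and (6),

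$$
\frac c{k\ell r}\le\frac{c'}{k\ell\Lambda_k}\le\alpha^\star\le\tan\frac{\pi}{(k-1)h}\le\frac C{k\ell r},
$$

with another absolute constant $c'>0$. This chain also forces $\Lambda_k\ge cr$, and proves (9).

## Appendix D: Calculations for bounded degree

Here $\beta_e=1/D$ and $\lambda:=\lambda_2$. Let $r:=\lfloor c_0\ln(1/\lambda)/\ln D\rfloor$, with a small absolute constant $c_0$ fixed below. Placing the nodes at the vertices of a centered regular simplex in (6) gives $\alpha^\star\le\sqrt{N/(N-2)}\le\sqrt3$. This proves (10) if $r<2$. We now assume $r\ge2$ and solve (5) with $\sigma=\lambda$ and $\alpha=C/r$.

*Reference functions:* The matrix $Q:=\lambda(\lambda+\mathcal L)^{-1}$ is symmetric, has positive entries, and fixes the constants. Its other eigenvalues lie in $(0,\frac12]$.

Choose a Fiedler vector whose positive set $\Omega$ has at most $N/2$ nodes. Let $f$ be its positive part, normalized to $\|f\|_2=1$. Testing the eigenvalue equation against $f$ gives $\mathcal E(f)\le\lambda$. Jensen's inequality then gives $f^\top Qf\ge\frac12$.

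A unit vector supported in $\Omega$ has squared projection at most $\frac12$ onto the constants. The Perron eigenvalue $\theta$ of the block $Q_{\Omega\Omega}$ is therefore at most $\frac34$. Applying $Q$ to the Perron vector yields a function $w>0$ on all nodes with

$$
Q(1_\Omega w)=\theta w\le\tfrac34w. \tag{17}
$$

*Relative jumps:* For $u\ge0$, let $J_e(u):=|u_n-u_m|/(u_n+u_m)$, with $0/0:=1$. We use a discrete form of the classical logarithmic gradient estimate for supersolutions [15].

Suppose that $u>0$ and $(\lambda+\mathcal L)u\ge0$, and put $X_e:=|f_nu_m-f_mu_n|/\sqrt{u_nu_m}$. Expanding the squares shows that

$$
0\le\sum_n\frac{f_n^2}{u_n}\big((\lambda+\mathcal L)u\big)_n=\lambda+\mathcal E(f)-\sum_e\beta_eX_e^2,
$$

so $\sum_e\beta_eX_e^2\le2\lambda$. The identity $f_n(u_m-u_n)=(f_nu_m-f_mu_n)+u_n(f_m-f_n)$ gives

$$
f_nJ_e(u)\le\tfrac12X_e+|\nabla_ef|
$$

at either endpoint $n$ of $e$. Also, $f_nJ_e(f)\le|\nabla_ef|$.

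Let $\mathcal K$ be the image under $Q$ of the probability vectors. This set is compact and convex. Its elements, and also $w$, satisfy the hypotheses above. For $u\in\mathcal K$, define $J_n:=\max_{e\ni n}\max\{J_e(f),J_e(w),J_e(u)\}$. Summing the preceding estimates gives, uniformly in $u$,

$$
\sum_nf_n^2J_n^2\le CD\lambda. \tag{18}
$$

*Cutoffs:* Define

$$
\delta_n:=\min_m\Big[\frac{\operatorname{dist}(n,m)}r+4(1-rJ_m)_+\Big],\qquad\psi:=\min(1,\delta),\qquad\chi:=\min(1,(\delta-2)_+).
$$

These functions depend continuously on $u$ and change by at most $1/r$ across an edge. If $\delta_n>0$, then $J_n<1/r\le\frac12$, and in particular $n\in\Omega$.

If $\delta_n<3$, there is a node $m$ at distance less than $3r$ with $J_m>1/(4r)$. Take the nearest such node. On a shortest path from $n$ to $m$, every edge has $J_e(f)\le1/(4r)$, so $f_n\le\mathrm e^3f_m$. Each $m$ arises from at most $D^{3r}$ nodes $n$. By (18),

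$$
\sum_{n:\delta_n<3}f_n^2\le Cr^2D^{3r+1}\lambda\le\frac1{100}. \tag{19}
$$

The last inequality holds for small enough $c_0$, because $\lambda\le D^{-r/c_0}$. In particular, $\chi$ is never identically zero.

*Fixed point:* The map $u\mapsto Q(\chi u)/\|\chi u\|_1$ is a continuous self-map of $\mathcal K$. By Brouwer's theorem, there is $u\in\mathcal K$ with

$$
Q(\chi u)=\kappa u,\qquad\kappa>0. \tag{20}
$$

We fix this $u$ and its cutoffs. Since $u>0$, the number $\kappa$ is the spectral radius of $Q\operatorname{diag}(\chi)$. It is therefore the largest eigenvalue of $\operatorname{diag}(\chi)^{1/2}Q\operatorname{diag}(\chi)^{1/2}$. Testing with $f':=f\,1_{\{\delta\ge3\}}$ and using (19),

$$
\kappa\ge\|Q^{1/2}f'\|_2^2\ge\big(2^{-1/2}-\tfrac1{10}\big)^2>\tfrac13 .
$$

*The embedding:* Put $\zeta:=u/w$. For integers $j$, let $h_j(t):=\min((t-2^j)_+,2^j)$. These functions are nondecreasing, and $\sum_jh_j(t)=t$ for $t>0$. Define $\mathbf g$ by the components

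$$
g^{*}:=\chi u,\qquad g^{j}:=\psi\,w\,h_j(\zeta),
$$

keeping the finitely many $j$ with $\frac14\min\zeta\le2^j\le\max\zeta$. Set $\mathbf v:=\mathbf g-Q\mathbf g$. Then $\sum_n\mathbf v_n=0$ and $(\lambda+\mathcal L)\mathbf v=\mathcal L\mathbf g$.

We first bound $\nabla_e\mathbf g$. If $\delta$ vanishes at both ends of $e$, so does $\mathbf g$. Otherwise $J_e(u),J_e(w)<1/r\le\frac12$, so $u$, $w$ and $\zeta$ change across $e$ by factors $1+O(1/r)$. Monotonicity of the $h_j$ gives

$$
\sum_j|\nabla_eg^j|\le|\nabla_e(\psi w)|\,\zeta_n+w_m|\nabla_e\zeta| .
$$

Together with the product rule for $g^*$, this shows that on every edge

$$
|\nabla_e\mathbf g|\le\frac Cr(u_n+u_m). \tag{21}
$$

We next bound $|\mathbf v_n+\mathbf v_m|$ from below, distinguishing two cases.

1. One endpoint has $\delta<1$. Then $\chi=0$ at both endpoints, and (20) gives $v^*=-\kappa u$ there. Hence $|\mathbf v_n+\mathbf v_m|\ge(u_n+u_m)/3$.
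2. Both endpoints have $\delta\ge1$, so $\psi=1$ at both. Choose $j$ with $2^{j+1}\le\min(\zeta_n,\zeta_m)<2^{j+2}$. Then $g^j=2^jw$ at both endpoints, while $0\le g^j\le2^jw1_\Omega$ everywhere. By (17), $v^j\ge2^jw/4$ at both endpoints. Hence $|\mathbf v_n+\mathbf v_m|\ge\min(u_n,u_m)/16\ge(u_n+u_m)/64$.

In particular, $\mathbf v\ne0$. With (21), all conditions in (5) hold for $\sigma=\lambda$ and $\alpha=C/r$. This proves (10).

*Dimension:* By the Johnson–Lindenstrauss lemma [16], some linear map into dimension $O(\ln N)$ preserves the lengths of the at most $N^2$ vectors $\nabla_e\mathbf g$ and $\mathbf v_n+\mathbf v_m$ within a factor of two. Applying it to $\mathbf v$ and $\mathbf g$ preserves (5), with $\alpha$ increased by a factor of at most four.
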